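# Grokking by Glitching: How Softmax Rounding Can Make a Binary Classifier Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

Slingshot loss spikes have been traced to rounding in the softmax, and they often coincide with jumps in test accuracy. We prove that, in a specific model, the rounding causes the jump. The model is a two-class network made of a smooth backbone, initialized at a large scale $\alpha$, and one linear unit with gain of order $\alpha^2$. It is trained without weight decay by gradient descent with small random step sizes. Only the softmax gradient is rounded, to $p$ bits, where $\log\alpha\lesssim p\le\sqrt\alpha$.

For any fixed dataset that the tangent kernel separates, we identify a ratio $\kappa$ of feature inflation to margin growth. If $\kappa<1$, or if the arithmetic is exact, the network remains a kernel classifier until step $\exp(\alpha^{2/3})$. If $\kappa>1$, a spike occurs near step $2^{\kappa p/(\kappa-1)}$, and during the spike the backbone follows the gradient flow of a linear loss. For quadratic backbones the spike ends at an explicit spectral classifier, provided that classifier separates the training set. On high-dimensional XOR, and on the quadratic character of a modular quotient, one spike raises test accuracy from near chance to near one. At logarithmic precision this takes polynomially many steps in $\alpha$.

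## 1 Introduction

A network *groks* when it generalizes long after fitting its training set [1]. Thilak et al. [2] observed grokking without weight decay, accompanied by large loss spikes that they called Slingshots. This is puzzling. After memorization the cross-entropy gradient is exponentially small in the margin, so further learning should be extremely slow [7].

Liu et al. [3] traced the spikes to finite precision. On a confidently classified sample, the correct-class gradient rounds to zero while the other gradients survive. The logit gradient then no longer sums to zero, and the mean feature and the mean classifier weight amplify each other. They call this *Numerical Feature Inflation* (NFI). They derive its growth rate assuming Neural Collapse and a nearly constant residual probability, and they suggest that the resulting spikes may help generalization. Later experiments found that removing the rounding can improve test accuracy [5] and can also delay the escape from memorization [6]. What does a Slingshot compute, and can it be the reason a network generalizes?

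We answer both questions for two classes, in the large-initialization setting of Lyu et al. [7]. We remove weight decay, round the softmax gradient, and use small random step sizes. We also add one high-gain linear unit that carries the two means responsible for NFI.

The mechanism is as follows. Inflation raises the curvature along the unit's output weights until gradient descent becomes unstable. The unit then adds a huge oscillating offset to the logits, which *masks* the rest of the network. Every sample of one class is misclassified, however well it had been memorized. The backbone therefore receives full-size gradients again, and their time average is the gradient of a linear loss. In quadratic networks this runs a power iteration, which continues until the learned margin is wide enough for the offset to land inside it.

Within this model, our contributions are:

- **When a spike occurs.** For every smooth backbone and kernel-separable dataset, we find a sharp threshold and the leading exponent of the spike time (Theorem 3.3).
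- **What it learns.** The spike follows the unhinged loss (Theorem 3.4). For quadratic backbones, under a separation condition, we find the limiting law of the classifier it leaves behind (Theorem 3.5).
- **Grokking caused by rounding.** On two tasks, the rounded run at logarithmic precision generalizes in $\alpha^{O(1)}$ steps. The exact run, with identical hyperparameters, is still near chance at step $\exp(\alpha^{2/3})$ (Theorem 4.1).

## 2 Related Work

**Precision and Slingshots.** Nanda et al. [8] linked Slingshots to numerical precision. Prieto et al. [4] identified Softmax Collapse and showed that it can halt learning. The inflation loop and the zero-sum projection studied below are due to Liu et al. [3]. Barron et al. [5] give a corrected loss implementation, and Sun and Wang [6] test when it matters. We know of no earlier proof that softmax rounding causes grokking.

**Implicit Bias and Grokking.** The closest theory is that of Lyu et al. [7]. They prove a transition from a kernel classifier to a KKT point of the max-margin problem, driven by weight decay. Ours has a different cause and a different endpoint. The long kernel phase of exact training is a known phenomenon [9, 10], and our analysis of it adapts margin duality arguments [11, 12] to rounded gradients. XOR is a standard example separating kernels from feature learning [13].

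**Instability and Feature Learning.** Spikes and oscillations caused by large learning rates can improve features or speed up training [14–17]. Rosenfeld and Risteski [18] describe oscillations between groups of samples with opposing signals. Our learning rate is small, and the instability arises only through rounding. The unhinged loss is from van Rooyen et al. [19]. Factorized models are known to perform a power iteration from *small* initialization [20]. Here a spike produces one from large initialization.

## 3 The Mechanics of a Slingshot

### 3.1 Preliminaries

Fix samples $(x_i,y_i)_{i\le n}$ with $y_i\in\{\pm1\}$ and class fractions $\nu_\pm>0$. The backbone $f(\theta;x)$ is $C^2$ in $\theta$, and $f(\bar\theta_0;\cdot)=0$ at a fixed point $\bar\theta_0$. We assume that the tangent features are separable:
$$\gamma=\max_{\|v\|=1,\;b}\ \min_i\ y_i\big(\langle\nabla f(\bar\theta_0;x_i),v\rangle+b\big)>0 .$$
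The maximizer $(v^*,b^*)$ defines the *kernel classifier* $\mathcal K(x)=\langle\nabla f(\bar\theta_0;x),v^*\rangle+b^*$.

**Definition 3.1 (Network).** Let $f_\alpha(\theta;x)=\alpha^2f(\theta/\alpha;x)$, which equals $f$ for a 2-homogeneous backbone. The logits are
$$z_\pm(x)=\pm\tfrac12f_\alpha(\theta;x)+\tfrac{B}{\sqrt2}\,h\,w_\pm,\qquad B=\tfrac12\kappa\gamma^2\alpha^2,$$
where $\kappa>0$ is fixed. The trained parameters start at $\theta=\alpha\bar\theta_0$, $h=1$ and $w_\pm=0$.

The second term is a linear hidden unit with constant input $B$. Its activation plays the role of the feature mean in [3], and the average of $w_\pm$ plays the role of the classifier mean.

Write $F=z_+-z_-$. Sample $i$ has margin $m_i=y_iF(x_i)$ and wrong-class probability $\varepsilon_i=1/(1+e^{m_i})$.

**Definition 3.2 (Rounded softmax).** Let $u=2^{-p}$. In the *rounded run*, the gradient of sample $i$ is $-R(\varepsilon_i)$ on the correct logit and $(1+u\rho_{t,i})\varepsilon_i$ on the wrong logit. Here $R$ is any measurable function with
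$$R(\varepsilon)=0\ \text{ for }\varepsilon\le u,\qquad |R(\varepsilon)-\varepsilon|\le u\ \text{ for all }\varepsilon,$$
and the $\rho_{t,i}$ are independent and uniform on $[-1,1]$. A sample with $\varepsilon_i\le u$ is *collapsed*. A *zero-sum run* uses either exact gradients, or rounded gradients with their mean over the two logits subtracted.

This covers $R(\varepsilon)=\varepsilon\mathbf 1[\varepsilon>u]$, as well as rounding $1-\varepsilon$ to the nearest multiple of $2u$. The factors $1+u\rho_{t,i}$ are a probabilistic model of relative rounding error [21].

We run full-batch gradient descent on the mean cross-entropy, with
$$\eta_t=\eta\,\xi_t,\qquad \eta=\alpha^{-6},\qquad C_0\log\alpha\le p\le\sqrt\alpha. \tag{1}$$
The $\xi_t$ are uniform on $[0,1]$ and independent of each other and of the $\rho_{t,i}$. The constant $C_0=C_0(\kappa)$ is sufficiently large. Limits are taken as $\alpha\to\infty$, uniformly in $p$, and implied constants may depend on the data, $f$ and $\kappa$. "With high probability" means with probability tending to one.

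Set $w=(w_+-w_-)/\sqrt2$, $\omega=-(w_++w_-)/\sqrt2$ and $\beta=Bhw$. Then $F=f_\alpha+\beta$, and the mean logit is $-Bh\omega/2$. Define
$$q_i=\frac{(1+u\rho_{t,i})\varepsilon_i+R(\varepsilon_i)}2,\qquad G=\frac1n\sum_iy_iq_i,\qquad \Delta=\frac1n\sum_i\frac{(1+u\rho_{t,i})\varepsilon_i-R(\varepsilon_i)}2 .$$
With primes denoting the next iterate, one step is
$$\begin{aligned}\theta'&=\theta+\frac{\eta_t}n\sum_iq_iy_i\nabla f_\alpha(\theta;x_i),& w'&=w+\eta_tBhG,\\ h'&=h+\eta_tB(wG+\omega\Delta),& \omega'&=\omega+\eta_tBh\Delta .\end{aligned} \tag{2}$$
Zero-sum runs obey (2) with $\Delta=0$, and with $q_i=\varepsilon_i$ in the exact case.

### 3.2 When Inflation Triggers a Spike

A run is *in the kernel regime* on a range of steps if, uniformly over that range, the training loss tends to zero and $F_t(x)/c_t\to\mathcal K(x)$ for each $x$. The normalizers $c_t>0$ do not depend on $x$.

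**Theorem 3.3 (Threshold and spike time).** In the setting of Section 3.1, the following hold with high probability.

(a) A zero-sum run is in the kernel regime for $\alpha^5\le t\le\exp(\alpha^{2/3})$. So is the rounded run if $\kappa<1$.

(b) If $\kappa>1$, the rounded run has times $T_1<T_2$ with
$$\log_2T_j=\frac{\kappa}{\kappa-1}\,p+O(\sqrt p+\log\alpha),\qquad j=1,2.$$
It is in the kernel regime for $\alpha^5\le t\le T_1$, and all samples are collapsed for $T_1\le t<T_2$. The mean logit at $T_2$ is $-2^{\kappa p/(\kappa-1)+O(\sqrt p+\log\alpha)}$. The training loss at step $T_2+2$ exceeds $2^p$.

*Proof Sketch.* Let $\mu$ be the margin. The loss decays like $e^{-\mu}$. After collapse, $h^2$ grows like $e^{\kappa(\mu-p\log2)}$. The curvature in $w$ is proportional to their product, so it eventually grows if $\kappa>1$. It reaches the stability limit at $\mu\approx\kappa p\log 2/(\kappa-1)$, which takes about $e^\mu$ steps. Appendices A.1–A.3 give the proof.

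The spike is thus numerical in origin, but it is triggered by curvature, as at the Edge of Stability [22]. The vanishing-Hessian theorem of [3] does not apply, because it assumes bounded network derivatives and these grow during inflation.

### 3.3 What the Spike Learns

Let $\bar f_\pm(\theta)$ be the average of $f(\theta;x_i)$ over each class, and put $\mathcal M=(\bar f_+-\bar f_-)/2$. Then $1-\mathcal M$ is the class-balanced unhinged loss. We measure progress during the spike by
$$s_t=\sum_{r=T_2}^{t-1}\eta_r|G_r| .$$

**Theorem 3.4 (The spike follows the unhinged loss).** Consider the rounded run with $\kappa>1$. Suppose that the solution of $\dot{\bar\theta}=\nabla\mathcal M(\bar\theta)$, $\bar\theta(0)=\bar\theta_0$, exists on $[0,s_0]$. With high probability, $s_t$ exceeds $s_0$ within $\alpha^7$ steps of $T_2$. At every $t>T_2$ until then, the network assigns all training points the same label, and $\theta_t/\alpha=\bar\theta(s_t)+o(1)$.

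To follow the spike to its end, we specialize to *quadratic backbones*:
$$f(U,V;x)=\tfrac12\langle X(x),\,UU^\top-VV^\top\rangle,\qquad\bar\theta_0=(I,I),$$
where $X(x)$ is a symmetric matrix. This form covers two-layer networks with quadratic activation, matrix factorization and diagonal linear networks.

Let $\bar X_\pm$ be the class averages of $X(x_i)$, and let $M=(\bar X_+-\bar X_-)/2$. Let $\Pi_\pm$ project onto the eigenspaces of $M$ for the values $\pm\|M\|$. One of these projections may be zero. Define the *spectral score* and its interval of separating offsets by
$$\sigma(x)=\langle X(x),\Pi_+-\Pi_-\rangle,\qquad J=\{b:\ y_i(\sigma(x_i)+b)>0\text{ for all }i\}.$$

**Theorem 3.5 (Implicit bias of a Slingshot).** Consider the rounded run with a quadratic backbone and $\kappa>1$. Assume $J\ne\emptyset$. With high probability there are a time $T_3\in(T_2,T_2+\alpha^7]$, a scale $c_*>0$ and an offset $b$ such that, for $T_3\le t\le T_3+\exp(2^p)$, all training margins exceed $2^p$ and
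$$F_t(x)/c_*=\sigma(x)+b+o(1)\qquad\text{for each }x .$$
The offset $b$ converges in distribution to the uniform law on $J$.

*Proof Sketch.* During the spike, $\beta$ takes large random steps towards and across zero. Since it stays bounded, the two classes receive nearly equal total gradient weight. This gives the unhinged flow, which here is $U\approx\alpha e^{sM}$ and $V\approx\alpha e^{-sM}$. The gap between the classes widens exponentially until $\beta$ falls into it. The gradient then becomes negligible. Appendices A.3 and A.4 give the proofs of both theorems.

## 4 Consequences for Generalization

### 4.1 Grokking Caused by Rounding

We consider two tasks with quadratic backbones.

**XOR.** The input $x$ is uniform on $\{\pm1\}^d$, the label is $x_1x_2$, and $X(x)=xx^\top-I$. We draw $n=\lceil d^{6/5}\rceil$ independent samples and measure test accuracy under the input distribution.

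**Modular division, up to squares.** The input is a pair $(a,b)$ of nonzero residues modulo a prime $N+1$. The label is the Legendre symbol $\chi(a/b)$. Tokens are one-hot, with $X(a,b)=e_ae_{N+b}^\top+e_{N+b}e_a^\top$. Each pair enters the training set independently with probability $1/2$, and the remaining pairs form the test set.

**Theorem 4.1 (Grokking by glitching).** Fix either task and $\iota>0$, and let $d$ or $N$ be sufficiently large. With probability at least $1-\iota$, the training set has $\gamma>0$ and the following property. For every $\kappa>1$, all sufficiently large $\alpha$, and every $p$ satisfying (1), with probability at least $1-\iota$:

1. A zero-sum run, including the exact run, has training accuracy $1$ and test accuracy at most $\frac12+\iota$ for all $\alpha^5\le t\le\exp(\alpha^{2/3})$.
2. The rounded run satisfies the same bounds for $\alpha^5\le t\le T_1$.
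3. The rounded run has test accuracy at least $1-\iota$ for $T_3\le t\le T_3+\exp(2^p)$. On the modular task this accuracy is exactly $1$.

In particular, for $p=\lceil C_0\log\alpha\rceil$ the rounded run generalizes at step $T_3=\alpha^{O(1)}$.

The proof is in Appendix A.5.

**A spike can also hurt.** Take $X(x)=\operatorname{diag}(x)$ and the two training points $y\cdot(2,1,1,1,1,1)$, $y=\pm1$. Test on $(2\zeta,y,y,y,y,y)$, where $\zeta$ is an independent random sign. The kernel classifier is proportional to $4\zeta+5y$ and is always right. The spectral score is $2\zeta$, with $J=(-2,2)$. By Theorems 3.3 and 3.5, the spike lowers test accuracy from $1$ to $1/2$. This is an analogue of the "misgrokking" in [7].

### 4.2 Effect of Mitigations

**Higher precision.** Within the range (1), extra bits only postpone the spike. To leading order in the exponent, each bit multiplies the waiting time by $2^{\kappa/(\kappa-1)}$.

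**Zero-sum projection.** The projection proposed in [3] keeps every rounding error in $q_i$ and removes only $\Delta$. Over the horizon of Theorem 3.3(a), it prevents both the spike and the grokking. The violation of the zero-sum identity is therefore the cause of both.

## 5 Conclusion

In the model studied here, a Slingshot temporarily replaces cross-entropy with a loss that does not saturate. For quadratic backbones this exchanges a kernel classifier for a spectral one, and the data determine whether the exchange helps. When it does, a rounding error achieves in polynomial time what exact arithmetic has not achieved after $\exp(\alpha^{2/3})$ steps.

**Limitations.** We treat two classes, gradient descent and a single spike. The repeated spikes of multiclass Transformers under Adam are not covered. Inflation is carried by a separate unit whose gain is of order $\alpha^2$. The random step sizes and random relative errors are used to exclude exceptional trajectories. Logits and parameters are exact, which matters because the mean logit becomes very large. The separation in training time is asymptotic in $\alpha$ for fixed data, and we report no experiments.

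## A Proofs

We write $\delta Y=Y'-Y$ for a one-step increment, $\bar q$ and $\bar\varepsilon$ for sample averages, and $\ell=p\log2$. Positive constants $c,C$ may change between lines. We take $C_0$ large enough that $u\le\eta$. In every run,
$$\varepsilon_i/3\le q_i\le2\varepsilon_i,\qquad|q_i-\varepsilon_i|\le u,\qquad|G|\le\bar q,\qquad|\Delta|\le\min(\bar q,u).$$
When all samples of the rounded run are collapsed, $q_i=(1+u\rho_{t,i})\varepsilon_i/2$ and $\Delta=\bar q$.

### A.1 Dynamics before the Spike

Define
$$S_t=\alpha^2\sum_{r<t}\eta_r\bar q_r,\qquad \mu_t=\gamma^2S_t,\qquad I_t=B\sum_{r<t}\eta_r\Delta_r,\qquad Z_t=\alpha^2\sum_{r<t}\eta_rG_r,\qquad A_t=\eta B^2h_t^2 .$$
Note that $\delta S\le2\alpha^{-4}$. Let $T_1$ be the first time with $A_t\bar\varepsilon_t>1$. Let $T_2$ be the first time $t\ge T_1$ at which some sample is not collapsed. Call $t$ *regular* if $S_t\le\alpha^{3/4}$ and $|\beta_r|\le\alpha$ for all $r<t$.

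**Lemma A.1 (The linear unit).** At regular times, $h_t\pm\omega_t=\exp(\pm I_t+O(\alpha^{-1/4}))$ and $Z_t=O(\alpha^{-1/4})$.

*Proof.* By (2),
$$(h\pm\omega)'=(1\pm\delta I)(h\pm\omega)+k,\qquad k=\eta_t\beta G/h .$$
Here $|\delta I|\le C\delta S$ and $|k|h\le\delta S/\alpha$. Inductively, $h\pm\omega>0$ and $h^2-\omega^2\ge1/2$, so $h\pm\omega\ge1/(4h)$. Hence $\delta\log(h\pm\omega)=\pm\delta I+O(\delta S/\alpha)$. Summing gives the first claim and closes the induction. We also obtain $h\ge1/2$ and $h'/h=1+O(\delta S)$.

Next, $Z_t=(\alpha^2/B)\sum_{r<t}\delta w_r/h_r$. For $r<t$ we have $|w_r|\le C/\alpha$, and $1/h_r$ has total variation $O(S_t)$. Summation by parts gives $Z_{t-1}=O((1+S_t)/\alpha)$. The last increment is $O(\alpha^{-4})$. ∎

Put $\vartheta=\alpha(\theta-\theta_0)$, $g_i=y_i\nabla f(\bar\theta_0;x_i)$ and $\pi_i=q_i/(n\bar q)$. While $S\le\alpha^{3/4}$, Taylor's theorem and induction give
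$$\|\vartheta\|\le CS,\qquad m_i=\langle g_i,\vartheta\rangle+y_i\beta+o(1),\qquad \delta\vartheta=\delta S\Big(\sum_i\pi_ig_i+O(\alpha^{-5/4})\Big). \tag{3}$$
By hard-margin duality, there is a probability vector $\pi^*$ with mass $1/2$ on each class and $\sum_i\pi_i^*g_i=\gamma v^*$. Both classes attain the margin $\gamma$.

Let
$$E_\pm=\frac1n\sum_{y_i=\pm1}e^{-m_i},\qquad E=\sqrt{E_+E_-},\qquad D=\tfrac12\log(E_-/E_+).$$
The balancing offset $b^\circ=\beta-D$ depends only on $\theta$. It is $O(1+S)$ and changes by $O(\delta S)$ in each step.

**Lemma A.2 (The backbone).** At regular times $t\le T_2$,
$$\vartheta=\gamma Sv^*+O(1+\sqrt S),\qquad b^\circ=\gamma Sb^*+O(1+\sqrt S),\qquad\log E=-\mu+O(1+\sqrt\mu).$$

*Proof.* Write $\Phi=\gamma\langle\vartheta,v^*\rangle$, $\bar g=\sum_i\pi_ig_i$ and $\bar y=\sum_i\pi_iy_i$. Then $\delta Z=\bar y\,\delta S$ and $\sum_i\pi_i^*m_i=\Phi+o(1)$. Also
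$$\langle\bar g,v^*\rangle+b^*\bar y\ge\gamma. \tag{4}$$
Summing (4) over steps and using (3) and Lemma A.1 gives $\Phi\ge-o(1)$.

We claim that
$$\langle\bar g,\vartheta\rangle+b\bar y\le\Phi+C, \tag{5}$$
where $b=\beta$ before $T_1$ and $b=b^\circ$ on $[T_1,T_2)$.

In the first case, let $m_*=\max(0,\min_im_i)$, which is at most $\Phi+o(1)$. We have $\pi_i\le Ce^{m_*-m_i}$, so $\sum_i\pi_im_i\le m_*+C$. This is (5).

In the second case $q_i\asymp e^{-m_i}$. Within each class, the $q$-weighted mean margin is therefore at most the minimum margin plus $C$. The two class minima are $-\log E\pm D+O(1)$. Thus $\sum_i\pi_i(m_i-y_iD)\le-\log E+C$. Moreover $-\log E\le\sum_i\pi_i^*m_i+C$, which proves (5).

Now let $e=\vartheta-\gamma Sv^*$. Equations (3)–(5) give
$$\tfrac12\delta\|e\|^2\le\delta S\big(\langle\bar g,\vartheta\rangle-\Phi-\gamma S(\langle\bar g,v^*\rangle-\gamma)+C\big)\le C\delta S+(\gamma Sb^*-b)\,\delta Z .$$
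Since $Z=o(1)$, summation by parts bounds the sums of $S\,\delta Z$ and $b^\circ\delta Z$ by $o(1+S)$.

Before $T_1$, we have $\beta\,\delta Z=\alpha^2w\,\delta w$ and $\alpha^2(\delta w)^2\le A_t\bar q\,\delta S\le2\delta S$. As $w_0=0$,
$$-\sum\beta\,\delta Z\le\tfrac12\alpha^2\sum(\delta w)^2\le S .$$
Hence $\|e\|^2\le C(1+S)$. The minimum of $\langle g_i,\vartheta\rangle$ over class $\pm$ is then $\gamma S(\gamma\mp b^*)+O(1+\sqrt S)$. This gives the other two claims. ∎

**Lemma A.3 (Stability).** Every $t\le T_1$ with $S_t\le\alpha^{3/4}$ is regular and has $|D_t|\le C$.

*Proof.* From (2),
$$\beta'=(h'/h)(\beta+\xi_tA_tG). \tag{6}$$
At a regular time with $|\beta|\le\alpha$, it follows that
$$\delta D=\xi_tA_tG\,(1+o(1))+O(\alpha\,\delta S). \tag{7}$$
Before $T_1$, this has absolute value at most $3$.

Lemma A.2 gives $E\le C$. The positive class contributes at most $2Ee^{-D}$ to $\bar q$, and the negative class contributes at least $c\min(1,Ee^D)$. So $D\ge C_1$ implies $G\le-\bar q/2$, for a suitable constant $C_1$. Since $\xi_tA_t\bar q\ge c\alpha^2\delta S$, (7) then gives $\delta D\le0$. The case $D\le-C_1$ is symmetric.

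Thus $|D|$ remains at most $\max(|D_0|,C_1)+3$. Consequently $|\beta|=|b^\circ+D|\le C(1+S)\le\alpha$, which continues the induction. ∎

### A.2 Proof of Theorem 3.3

**The kernel regime.** Let $t\le T_1$ and $S_t\le\alpha^{3/4}$. Lemmas A.2 and A.3 give
$$F_t(x)=\gamma S_t\mathcal K(x)+O(1+\sqrt{S_t}).$$
They also show that $\bar q$, $\bar\varepsilon$ and the training loss are each $\exp(-\mu+O(1+\sqrt\mu))$. Summing $\alpha^2\eta_r=\delta S/\bar q$ yields
$$\log\Big(1+\alpha^{-4}\sum_{r<t}\xi_r\Big)=\mu_t+O(1+\sqrt{\mu_t}). \tag{8}$$
By Hoeffding's inequality, with high probability $t/4\le\sum_{r<t}\xi_r\le t$ for all $t\ge\alpha$. So $\mu_t\ge c\log\alpha$ for $t\ge\alpha^5$, and $S_t=O(\alpha^{2/3})$ for $t\le\exp(\alpha^{2/3})$. The run is therefore in the kernel regime for $\alpha^5\le t\le\min(T_1,\exp(\alpha^{2/3}))$.

In a zero-sum run, $I=0$ and $A_t=O(\alpha^{-2})$. Hence $T_1$ does not occur in this range.

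**Inflation.** In the rounded run, we split according to the value of $\mu$.

- If $\mu\le\ell-C\sqrt\ell$, the bounds $|\delta I|\le C\delta S\,u/\bar q$ sum to $O(1)$.
- The range $|\mu-\ell|\le C\sqrt\ell$ contributes $O(\sqrt\ell)$ to $I$.
- Beyond it all samples are collapsed, so $2\,\delta I=\kappa\,\delta\mu$.

Lemma A.1 gives $h\asymp\cosh I$. Therefore
$$\log(A_t\bar\varepsilon_t)=-2\log\alpha+\kappa(\mu-\ell)_+-\mu+O(1+\sqrt\mu). \tag{9}$$
For $\kappa<1$ this is negative, which completes (a).

For $\kappa>1$, it becomes positive at some $\mu=O(\ell)$, and $\ell=o(\alpha^{3/4})$. Applying (9) at $T_1-1$ and $T_1$ gives
$$\mu^*:=\mu_{T_1}=\frac{\kappa\ell+2\log\alpha}{\kappa-1}+O(\sqrt\ell),\qquad\log A_{T_1}=\mu^*+O(\sqrt\ell).$$
Now (8) gives the estimate for $T_1$. All samples are collapsed at $T_1$, so $T_2>T_1$.

**Leaving collapse.** On $[T_1,T_2)$ all margins are positive, so $|\beta|\le C(1+S)$. Times up to $T_2$ are therefore regular as long as $\mu\le2\mu^*$. At these times, Lemmas A.1 and A.2 give
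$$\log(A_tE_t)=(\kappa-1)(\mu_t-\mu^*)+O(\sqrt\ell).$$
Choose $C_2$ so that $A_tE_t\ge p^{10}$ once $\mu_t\ge\mu^*+C_2\sqrt\ell$. Since $\bar q\ge cE$, either $T_2$ occurs first or this level is reached at a time $t_0<T_2$. In the latter case, we show that $T_2\le t_0+O(p)$ with high probability. These extra steps change $\mu$ by $o(1)$.

Let $a_t=|G_t|/E_t$. When all samples are collapsed,
$$G=-E\big(\sinh D+O(u\cosh D)\big),\qquad\text{so}\qquad a_t\ge|D_t|/2-Cu. \tag{10}$$
At $t_0$, some $\rho_{t_0,i}$ enters $G$ with a coefficient of magnitude at least $cuE$. Hence $a_{t_0}\ge u/p$ with probability $1-O(1/p)$. With probability $1-O(1/p)$, the next $O(p)$ values of $\xi_t$ all exceed $p^{-2}$.

Suppose that $a_t\ge u/p$ and $t+1<T_2$. Then (10) gives $|D_t|\le Cpa_t$. Also (7) gives $|\delta D|\ge p^8a_t/2-Cu$. Applying (10) at $t+1$ yields $a_{t+1}\ge2a_t$. But $a_t\le1/E_t\le e^{Cp}$, so doubling can last only $O(p)$ steps.

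We conclude that $\mu_{T_2}=\mu^*+O(\sqrt\ell)$. Since $\bar q\ge cE$ on $[T_1,T_2)$, the upper bound in (8) still holds and gives the estimate for $T_2$. Put $A=A_{T_2}$. Then
$$\log A=\mu^*+O(\sqrt\ell),\qquad uA\ge\alpha^{13}, \tag{11}$$
where the inequality holds for large $C_0$. Lemma A.1 gives $\omega/h\to1$ at $T_2$, which proves the estimate for the mean logit.

At $T_2$, one of $E_\pm$ is at least $u/n$. The other is at most $nE^2/u=o(u)$. Using this and (6),
$$|G_{T_2}|\ge cu,\qquad|\beta_{T_2}|\le A/2,\qquad\theta_{T_2}/\alpha=\bar\theta_0+o(1). \tag{12}$$
The bound on the loss at $T_2+2$ is proved next.

### A.3 The Masked Phase and Proof of Theorem 3.4

Consider the $\alpha^7$ steps following $T_2$, for as long as the backbone's training outputs are $O(\alpha^{-4}A)$. Call a time *masked* if the values $F_t(x_i)$ all have the same sign and magnitude at least $\alpha$. At a masked time, $q_i=\mathbf 1[m_i<0]+O(u)$. Thus $G=-\nu_-+O(u)$ if the outputs are positive, and $G=\nu_++O(u)$ if they are negative.

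By (2), $h'/h=1+\xi_tj_t$, where
$$j_t=\eta^2B^2(\beta/A_t)G+\eta B(\omega/h)\Delta .$$
We maintain by induction the bounds
$$|\beta|\le2A,\qquad|\omega|\le2h,\qquad A_t=(1+o(1))A .$$
They imply $j_t=O(\alpha^{-8}|G|+\alpha^{-4}u)$. The total relative variation of $h$ is then $O(1/\alpha)$, and $\omega$ changes by $o(h)$. By (6), if $|G|\ge cu$,
$$\partial\beta_{t+1}/\partial\xi_t=A_tG(1+2\xi_tj_t)+j_t\beta=AG\,(1+o(1)). \tag{13}$$
Every step changes $\beta$ by at most $(1+o(1))A$. If $|\beta|\ge A/2$, the time is masked and the step is directed towards zero. This closes the induction.

In particular, $|w|\le3\eta Bh$. Summation by parts now gives
$$\zeta_t:=\sum_{r=T_2}^{t-1}\eta_rG_r=\sum_{r=T_2}^{t-1}\frac{\delta w_r}{Bh_r}=O(\eta). \tag{14}$$

Put $K=\alpha^{-8}A$, which is at least $\alpha^52^p$ by (11). Stop if $\theta/\alpha$ leaves the unit neighborhood of $\bar\theta([0,s_0])$. Until then the backbone outputs are $O(\alpha^2)$.

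By (11)–(13), $|\beta_{T_2+1}|\ge\alpha^4$ with probability $1-O(\alpha^{-9})$, so $T_2+1$ is masked. From a masked time, (13) gives $|\beta_{t+1}|>K$ with conditional probability $1-O(\alpha^{-8})$. By a union bound, with high probability all the times considered after $T_2$ are masked. The loss at $T_2+2$ is then at least $cK>2^p$. This completes Theorem 3.3.

Let $\mathcal N=(\bar f_++\bar f_-)/2$. Checking the two signs shows that, at a masked time,
$$\frac1n\sum_iq_iy_i\nabla f(\theta/\alpha;x_i)=|G|\,\nabla\mathcal M(\theta/\alpha)+G\,\nabla\mathcal N(\theta/\alpha)+O(u).$$
Multiply by $\eta_t$ and sum while $s_t\le s_0$. The path of $\theta/\alpha$ has bounded length. By (14) and summation by parts, the $\nabla\mathcal N$ terms contribute $O(\eta)$, as does the step at $T_2$. Hence
$$\theta_t/\alpha=\bar\theta_0+\sum_{r=T_2}^{t-1}(s_{r+1}-s_r)\nabla\mathcal M(\theta_r/\alpha)+o(1).$$
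Grönwall's inequality gives $\theta_t/\alpha=\bar\theta(s_t)+o(1)$, so the neighborhood is not left. Finally, $s_t\ge c\eta\sum_{T_2<r<t}\xi_r$, which exceeds $s_0$ within $\alpha^7$ steps with high probability. ∎

### A.4 Proof of Theorem 3.5

Since $J\neq\emptyset$, we have $\lambda:=\|M\|>0$. Let $c_t=\frac12\alpha^2e^{2\lambda s_t}$. We work on the high-probability event that (11) and (12) hold and $T_2+1$ is masked. Let $\tau$ be the first time $t\ge T_2+2$ at which one of the following occurs:

- (i) all margins exceed $K$ (*landing*);
- (ii) some $|m_i|\le K$;
- (iii) more than $\alpha^4$ times since $T_2$ have been unmasked;
- (iv) $c_t>\alpha^{-4}A$;
- (v) $t=T_2+\lfloor\alpha^7\rfloor$.

The estimates below and those in (13)–(14) hold by a joint induction up to $\tau$.

**Power iteration.** The updates are $U'=(I+\eta_tM_t)U$ and $V'=(I-\eta_tM_t)V$, where $M_t=\frac1n\sum_iq_iy_iX(x_i)$. Put $Q=(\bar X_++\bar X_-)/2$. At masked times, $M_t=|G|M+GQ+O(u)$.

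Set $\tilde U_t=(I-\zeta_tQ)U_t$. By (14),
$$\tilde U_{t+1}=\big(e^{(s_{t+1}-s_t)M}+R_t\big)\tilde U_t,$$
where $\|R_t\|=O(\eta^2)$ at masked times and $\|R_t\|=O(\eta)$ otherwise. Up to $\tau$ we have $\sum\|R_t\|=O(\alpha^7\eta^2+\alpha^4\eta)=o(1)$.

Expanding the product of these matrices shows that it differs from $e^{s_tM}$ by at most $e^{\lambda s_t}(e^{\sum\|R_r\|}-1)$. The same argument applies to $V$. With (12), we obtain
$$U_t=\alpha\big(e^{s_tM}+o(e^{\lambda s_t})\big),\qquad V_t=\alpha\big(e^{-s_tM}+o(e^{\lambda s_t})\big).$$
Thus $f(\theta_t;x)=O(c_t)=O(\alpha^{-4}A)$, as Appendix A.3 requires. Moreover,
$$f(\theta_t;x)=c_t(\sigma(x)+o(1))\qquad\text{once }c_t\ge\alpha^3. \tag{15}$$

**Anti-concentration.** Let $T_2<t<\tau$. If $c_t<\alpha^3$, then $t$ is masked. Otherwise, (15) shows that the backbone ranks every positive sample above every negative one. Mistakes then occur in only one class. There is at least one mistake, and all $|m_i|>K$. In both cases, $|G_t|\ge1/(2n)$.

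Condition on the history up to step $t$, including the $\rho_{t,i}$ but excluding $\xi_t$. The derivative of $f(\theta_{t+1};x_i)$ in $\xi_t$ is $O(\eta c_t)=o(A)$. By (13), $\beta_{t+1}$ and each new margin have conditional density $O(1/A)$.

**The run lands.** We exclude (ii)–(v) in turn.

Event (ii) has total probability $O(\alpha^7K/A)=O(1/\alpha)$.

An unmasked time requires $|\beta|=O(\alpha^{-4}A)$. The expected number of such times is $O(\alpha^3)$, so Markov's inequality excludes (iii).

With high probability, reaching (v) would force $s_t\ge c\alpha$. Since $\log A=O(\sqrt\alpha)$, event (iv) would have occurred earlier.

For (iv), note that $c_t$ grows by a factor $1+O(\eta)$ per step. After it first exceeds $\alpha^{-4}A/2$, at least $c\alpha^6$ steps must pass before (iv). We claim that from each such time the run stops within $C$ steps with conditional probability at least $c\alpha^{-4}$.

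Indeed, with probability $1-o(1)$ the next time is masked or the run has stopped. Suppose that the outputs are positive; the other sign is symmetric. While $\beta>\nu_-A/2$, the event $\xi_t\in[1/8,1/4]$ lowers $\beta$ by at least $\nu_-A/9$ and leaves it above $\nu_-A/5$. After boundedly many such steps, $\beta\le\nu_-A/2$ and the outputs are still masked and positive. Positivity gives $\beta/c_t\ge\sup J-o(1)$. By (13), the range of $\beta_{t+1}$ then covers the middle half of $c_tJ$. This interval is hit with probability at least $c\alpha^{-4}$, and hitting it is a landing by (15).

Event (iv) therefore has probability at most $(1-c\alpha^{-4})^{c\alpha^6}=o(1)$. So $\tau$ is a landing with high probability. Set $T_3=\tau$, $c_*=c_\tau$ and $b=\beta_\tau/c_\tau$.

**The law of the offset.** Landing at $t+1$ requires $|\beta_{t+1}|=O(c_t)$. Landings with $c_t\le\sqrt\alpha K$ thus have total probability $O(\alpha^{-1/2})$, and we discard them. At the other times, (15) shows that landing corresponds to $\beta_{t+1}/c_t\in J$, up to $o(1)$ changes of the endpoints.

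Call $t$ *good* if the range of $\xi_t\mapsto\beta_{t+1}/c_t$ contains the unit neighborhood of $J$. By (13), the conditional density on this range is constant up to a factor $1+o(1)$. An offset obtained by landing from a good time is therefore asymptotically uniform on $J$.

Suppose that landing is possible from a time that is not good. Then an endpoint of the range of $\beta_{t+1}$ is $O(\alpha^{-4}A)$. By (6), $\beta_t$ must lie within $O(\alpha^{-4}A)$ of one of the three points
$$0,\qquad\nu_-A_{t-1},\qquad-\nu_+A_{t-1},$$
where the first also covers unmasked $t$. These points are fixed before $\xi_{t-1}$ is drawn, so this event has probability $O(\alpha^{-4})$. A landing then follows with probability $O(\alpha^{-4})$. Summing over $\alpha^7$ steps gives $o(1)$. Hence $b$ converges to the uniform law on $J$.

**After landing.** At $T_3$, all parameters and $B$ are $O(A)$. While these bounds hold and all margins exceed $K/2$, one step changes each parameter and each $F(x)$ by at most $A^Ce^{-K/2}$. We have $K\ge\alpha^52^p$ and $\log A=O(p)$. The total change over $\exp(2^p)$ steps is therefore $o(1)$, and the conditions persist. Equation (15) at $T_3$ completes the proof. ∎

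### A.5 Proof of Theorem 4.1

In this subsection, limits and probabilities refer to the training set as $d$ or $N$ grows. The class sizes satisfy $n_\pm=(1+o(1))n/2$. We prove two facts for each task, with probability $1-o(1)$.

- **(K)** $\mathcal K$ has test accuracy $\frac12+o(1)$ and vanishes on an $o(1)$ fraction of test inputs.
- **(S)** For some $k>0$, we have $\sigma(x)=k(y+o(1))$ uniformly on the training set and on a $1-o(1)$ fraction of test inputs. In the modular task this holds on all inputs.

Fact (S) shows that $J/k$ has endpoints $\pm1+o(1)$. It also gives $\gamma>0$, because $\sigma$ is linear in the tangent features $(X,-X)$. A uniform offset from $J$ satisfies $|b|<k(1-\iota/4)$ with probability at least $1-\iota/2$. Each task has finitely many inputs, so Theorems 3.3 and 3.5 then give all three assertions.

For quadratic backbones,
$$\mathcal K(x)=\tfrac2\gamma\langle X(x),W\rangle+b^*,\qquad W=\sum_i\pi_i^*y_iX(x_i).$$
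Here $\pi^*$ minimizes $\|W\|_F$ among probability vectors with mass $1/2$ on each class. The weights $\pi_i^\circ=1/(2n_{y_i})$ give $M$ in place of $W$.

**XOR, fact (K).** Let $L=\binom d2$. The vectors $\phi_i=(x_{ia}x_{ib})_{a<b}$ are independent and isotropic, with squared norm $L$. Let $H$ be their Gram matrix divided by $L$, with its diagonal removed. Then
$$\mathbb E\,H_{12}H_{23}H_{34}H_{41}=L^{-3},\qquad\mathbb E\,H_{12}^2H_{13}^2=L^{-2},\qquad\mathbb E\,H_{12}^4=O(L^{-2}),$$
the last by Khintchine's inequality. Hence $\mathbb E\operatorname{tr}H^4=O(n^4/d^6+n^3/d^4)=o(1)$, so $\|H\|=o(1)$ with probability $1-o(1)$.

Optimality of $\pi^*$ now gives $\|\pi^*\|^2\le(1+o(1))\|\pi^\circ\|^2$. Since $\pi^*-\pi^\circ\perp\pi^\circ$, we get $\|\pi^*-\pi^\circ\|^2=o(1/n)$. Therefore
$$\mathbb E_x\langle X(x),W-M\rangle^2=2\|W-M\|_F^2=o(d^2/n).$$
It remains to study
$$Y(x)=\frac{\sqrt n}d\langle X(x),M\rangle=\sum_i\frac{\sqrt n\,y_i}{2n_{y_i}}\Big(\frac{\langle x_i,x\rangle^2}d-1\Big).$$
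Condition on the training labels, and fix $x,x'$ with $\langle x,x'\rangle=o(d)$. The pair $(\langle x_i,x\rangle,\langle x_i,x'\rangle)/\sqrt d$ converges, with all moments, to two independent standard normals. The mean of $Y(x)$ is $\pm2\sqrt n/d=o(1)$. By Lyapunov's central limit theorem, $(Y(x),Y(x'))$ converges to two independent $N(0,2)$ variables.

Apply this to two independent test points from the same class. At each fixed argument, the class-conditional distribution function of $Y$, given the training set, has the Gaussian limiting mean and vanishing variance. It converges in probability, and uniformly by monotonicity. Both classes have the same continuous limit. Every threshold therefore has accuracy $\frac12+o(1)$ and carries mass $o(1)$, which proves (K).

**XOR, fact (S).** Condition on the labels, and let $M_0=e_1e_2^\top+e_2e_1^\top$. In class $y$, the inputs have bounded subgaussian norm and second moment $I+yM_0$. For $m\ge d$ independent such vectors, the empirical second moment is within $C\sqrt{d/m}$ of its mean in operator norm, with probability at least $1-2e^{-cd}$ [23, Remark 5.40]. Thus $\|M-M_0\|=O(\sqrt{d/n})$.

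The extreme eigenvalues of $M$ are consequently simple, with gaps $1-o(1)$. Their unit eigenvectors $v_\pm$ can be chosen within $O(\sqrt{d/n})$ of $v_\pm^\circ=(e_1\pm e_2)/\sqrt2$. Chebyshev's inequality gives $\langle v_\pm-v_\pm^\circ,x\rangle=o(1)$ for all but an $o(1)$ fraction of inputs.

For training inputs we leave one sample out, as in [24]. Let $v^{(i)}_\pm$ be the corresponding eigenvectors of $M^{(i)}=M-y_iX(x_i)/(2n_{y_i})$. They are also within $O(\sqrt{d/n})$ of $v_\pm^\circ$, and they are independent of $x_i$. Hoeffding's inequality and a union bound give
$$\max_i|\langle v_\pm^{(i)}-v_\pm^\circ,x_i\rangle|=O\big(\sqrt{d\log d/n}\big).$$
It follows that $\|(M-M^{(i)})v_\pm^{(i)}\|=O(\sqrt d/n)$. The spectral gap then gives $\|v_\pm-v_\pm^{(i)}\|=O(\sqrt d/n)$. This changes the inner product with $x_i$ by $O(d/n)=o(1)$.

On all these inputs, $\pm\langle X(x),v_\pm v_\pm^\top\rangle=\pm(\langle v_\pm,x\rangle^2-1)=y+o(1)$. The score $\sigma$ is one of these two expressions or their sum, which proves (S).

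**Modular task, fact (K).** The matrices $X(a,b)$ are orthogonal and have equal norms. Hence $W=M$, and $\mathcal K=b^*$ on every held-out pair. Equating the margins of the two classes gives $b^*=(1/n_--1/n_+)/\gamma$. This is nonzero with probability $1-o(1)$, because $n_\pm$ are independent binomials with growing variance. The test prediction is thus constant. The test labels are asymptotically balanced, which proves (K).

**Modular task, fact (S).** Since $\chi(a/b)=\chi(a)\chi(b)$, the off-diagonal block of $M$ is $n^{-1}\operatorname{diag}(\chi)\,P\operatorname{diag}(\chi)$. Here $P_{ab}=1+o(1)$ on training pairs and $P_{ab}=0$ elsewhere. By Hoeffding's inequality, $PP^\top$ and $P^\top P$ have all off-diagonal entries $(1+o(1))N/4$ and all diagonal entries $(1+o(1))N/2$.

By the Perron–Frobenius theorem, the top singular value of $P$ is simple and has positive unit singular vectors $\psi,\varphi$. Its square is $\Lambda=(1+o(1))N^2/4$, and
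$$\Lambda\psi_a=(1+o(1))\frac N4\Big(\psi_a+\sum_{a'}\psi_{a'}\Big).$$
Hence $\psi_a=(1+o(1))/\sqrt N$ uniformly in $a$, and likewise for $\varphi$. For every pair, we conclude that
$$\sigma(a,b)=2\chi(a)\chi(b)\psi_a\varphi_b=\frac2N\big(\chi(a/b)+o(1)\big).$$
This proves (S) and the theorem. ∎
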